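# On Sampling Simple Paths in Hole-Free Grids up to the Connective Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local Markov chain of Montanari and Penna, which samples a simple $st$-path $x$ with probability proportional to $\lambda^{|x|}$ by rerouting it around one face at a time. They proved rapid mixing on hole-free subgraphs of the square lattice for a variant confined to vertical-monotone paths. We remove the monotonicity restriction for every fixed $\lambda<1/\mu$, where $\mu\approx 2.638$ is the connective constant of the lattice. In this range the unrestricted chain mixes in polynomial time on every hole-free sub-grid in which $s$ or $t$ lies on the outer face. The threshold cannot be raised. For every $\lambda>1/\mu$ there are square grids, with $s$ on the boundary, on which the mixing time is exponential in the number of vertices.

## 1 Introduction

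Random simple paths between two vertices appear as polymers in statistical physics, as routes in networks, and as borders between districts. A common way to generate them is to run a Markov chain that deforms the current path locally. This gives an efficient sampler provided that the chain is *rapidly mixing*, that is, close to its stationary distribution after polynomially many steps.

Montanari and Penna [17] studied such a chain, $\mathcal M_{paths}$, on planar graphs. Its stationary distribution is
$$\pi(x)\propto\lambda^{|x|},\tag{1}$$
where $|x|$ is the length of $x$ and $\lambda>0$. On the square lattice its moves are those of the BFACF algorithm [1, 2]. Their main theorem concerns a variant that only visits *vertical-monotone* paths, which never step upwards. It gives mixing time $O(n^3/\lambda^2)$ for $\lambda\le1$ on every $n$-vertex sub-grid without holes. For $\mathcal M_{paths}$ itself they exhibited slowly mixing instances with $\lambda\ge1$, and they conjectured rapid mixing on square grids.

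Vertical-monotone paths are the configurations of the one-dimensional solid-on-solid model. Its dynamics in a box was analyzed by Martinelli and Sinclair [16] and, up to logarithmic factors, by Caputo, Martinelli and Toninelli [4]. These arguments describe the path by a height function. For the closely related flip walk on connected two-part partitions, Najt, DeFord and Solomon [18] and Frieze and Pegden [7] gave slowly mixing examples. Pegden and Sevekari [19] sample nearly shortest grid paths directly, without a Markov chain.

The closest positive result we know for curves with overhangs is by Ganguly and Gheissari [8]. They prove polynomial mixing of the low-temperature Ising model in a square with plus or diagonal Dobrushin boundary conditions. They first prove a weak Poincaré inequality, which ignores atypical interfaces. They then strengthen it by censoring, a tool that needs a monotone spin system.

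### 1.1 Our Results

We prove that $\mathcal M_{paths}$ is rapidly mixing on *all* simple paths in the following setting (Theorem 18). The graph is any hole-free sub-grid, at least one of $s,t$ lies on its outer face, and $\lambda<1/\mu\approx0.379$ is fixed. The mixing time is then at most $n^{C}$, where $C$ depends only on $\lambda$. The condition on $s$ holds without loss of generality in the setting of [17], because the rows above $s$ are useless to a vertical-monotone path. To our knowledge, no polynomial bound was known for the unrestricted chain for any $\lambda>0$, even on square grids.

The threshold is tight. For every $\lambda>1/\mu$, including $\lambda=1$, the chain needs $e^{\Omega(n)}$ steps on a square grid with $s$ on the boundary and $t$ next to it (Theorem 5). So for square grids with one terminal on the boundary and the other arbitrary, the conjecture of [17] is true below $1/\mu$ and false above it. Our exponent $C$ is not explicit, and we do not improve the cubic bound for the restricted chain.

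The proof has three parts.

1. We show that two independent random paths are typically within distance $O(\log n)$ of each other, except along almost straight *corridors*.
2. We move one path across a corridor by exchanging translated pieces with the other. This is a canonical-path argument with a complementary encoding, as in Jerrum and Sinclair [11]. The exchange rule is a version of Pitman's transform [20] that stays invertible for steps of unequal size. Chan, Pak and Panova [5] also exchange translated pieces of two paths, to prove log-concavity.
3. As in [8], these steps only give a weak inequality. But ours holds in every hole-free grid, a class that is closed under conditioning on an initial segment of the path. The martingale decomposition of the variance (see, e.g., [13]) then yields a spectral gap.

## 2 Preliminaries

**Hole-free grids.** A finite subgraph $G$ of $\mathbb Z^2$ is *hole-free* if all its bounded faces are unit cells. Equivalently, all lattice vertices and edges inside a cycle of $G$ belong to $G$. A vertex is on the outer face if and only if it is not strictly inside a cycle. We take $G$ connected and write $D$ for the complement of its outer face. We write $\mathrm{dist}$ for the graph distance and $\|\cdot\|$ for the Euclidean norm. Two facts are used repeatedly.

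* **(F1)** Suppose two curves in $D$ have the same ends, which lie on opposite sides of a line through a point $z$. If one curve meets the line only on one side of $z$, and the other only on the other side, then $z\in D$. Indeed, their union winds around $z$.
* **(F2)** If the segment between vertices $a,b$ lies in $D$, then $G$ contains a staircase path from $a$ to $b$ of length at most $2\|a-b\|$. It runs along the cells and edges that the segment traverses.

**Paths and walks.** A *path* is always simple, while a *walk* may repeat vertices. We write $x_i$ for the vertex of $x$ at time $i$, and $x[i,j]$ for a subwalk. The *weight* of $x$ is $w(x)=\lambda^{|x|}$, and the weight of a set is the sum over its elements. Let $Z(a,b)$ be the weight of all $ab$-paths in $G$. Let $\Omega$ be the set of $st$-paths, $Z=Z(s,t)$, and $\pi=w/Z$.

**Self-avoiding walks.** The number of $m$-step paths from the origin of $\mathbb Z^2$ is $\mu^{m+o(m)}$ [15]. For $\lambda<1/\mu$ their weight is thus $O(e^{-cm})$, and its sum $\chi$ over all $m$ is finite. Let $g(v)$ be the weight of all paths from $0$ to $v$ in $\mathbb Z^2$. We use two known results.

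**Theorem 1 (Ioffe [9]; see also [10]).** *For $\lambda<1/\mu$ there is a norm $\tau$ on $\mathbb R^2$ with strictly convex unit ball such that $g(v)=\Theta(\|v\|^{-1/2}e^{-\tau(v)})$, uniformly over $v\in\mathbb Z^2\setminus\{0\}$.*

**Theorem 2 (Madras [14]; see [3, Theorem 1]).** *For $\lambda>1/\mu$, the paths joining two opposite corners of an $N\times N$ square within that square have weight $e^{\Theta(N^2)}$.*

**Mixing time.** Let $t_{mix}(\delta)$ be the number of steps after which the chain is within total variation distance $\delta$ of $\pi$ from every start, and let $t_{mix}=t_{mix}(1/4)$. A lazy reversible chain with spectral gap $\gamma$ has $t_{mix}(\delta)\le\lceil\gamma^{-1}\log(1/(\delta\min\pi))\rceil$ [12].

## 3 The Markov Chain

**Definition 3.** *Suppose that the edges of a path $x$ on a cell of $G$ form a non-empty subpath, and that replacing them by the other edges of the cell gives a path $y$. We call this operation a* flip *and write $x\sim y$.*

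**Markov chain $\mathcal M_{paths}$.** From a state $x\in\Omega$:

1. Stay at $x$ with probability $1/2$.
2. Otherwise pick a uniformly random face, and stay unless it is a cell at which $x$ can be flipped.
3. Accept the flipped path $y$ with probability $\min\{1,\lambda^{|y|-|x|}\}$.

The chain is lazy and reversible with respect to $\pi$. For $\lambda\le1$ every flip has probability at least $\lambda^2/(4n)$. For $f:\Omega\to\mathbb R$ put
$$\mathcal E(f)=\sum_{x\sim y}\pi(x)(f(x)-f(y))^2 .$$
An inequality $\operatorname{Var}_\pi f\le A\,\mathcal E(f)$ for all $f$ therefore gives a spectral gap of at least $\lambda^2/(8nA)$.

**Lenses.** As in [17], we compare two paths $x,y$ with the same ends one cycle at a time. Start at $(i,j)=(0,0)$. Given $x_i=y_j$, let $j'>j$ be minimal such that $y_{j'}=x_{i'}$ for some $i'>i$, and continue from $(i',j')$. The subpaths $x[i,i']$ and $y[j,j']$ are either the same edge or form a cycle. We call the closed interior of such a cycle a *lens*. At every stage, $y[0,j]$ followed by $x[i,|x|]$ is a path.

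**Lemma 4.** *Let two $pq$-paths $\alpha,\beta$ of a hole-free grid form a cycle with closed interior $R$. Then $\alpha$ can be flipped into $\beta$ through $pq$-paths in $R$ of length at most $\max\{|\alpha|,|\beta|\}$.*

Proofs omitted from the main text are in Appendix A.

## 4 Slow Mixing Above the Threshold

**Theorem 5.** *Let $\lambda>1/\mu$. On the square grid $[-N,N]\times[0,2N]$ with $s=(0,0)$ and $t=(0,1)$, the chain $\mathcal M_{paths}$ has $t_{mix}=e^{\Omega(N^2)}$.*

*Proof.* Let $S$ be the set of paths whose first step goes right. By symmetry, $\pi(S)\le1/2$. A flip that leaves $S$ uses the cell $[0,1]^2$ and produces the one-edge path $(s,t)$. By reversibility, the stationary flow out of $S$ is at most $\lambda/Z$. The bottleneck bound [12] gives $t_{mix}\ge w(S)/(4\lambda)$.

Now take any path from $(1,0)$ to $(N,N-1)$ in $[1,N]\times[0,N-1]$. Prepend $s$, and append straight segments to $(N,N)$, $(0,N)$ and $t$. This adds $2N+1$ edges and gives an element of $S$. So $w(S)=e^{\Omega(N^2)}$ by Theorem 2. ∎

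## 5 Rapid Mixing Below the Threshold

From now on $\lambda<1/\mu$ is fixed, $G$ is hole-free, and $s$ is on the outer face. Constants may depend on $\lambda$ but never on $G,s,t$. The number $n$ is any *upper bound* on the number of vertices, so we may assume that it is large.

### 5.1 Walks Made of Few Paths

A *$k$-walk* is a walk from $s$ to $t$ in $G$ that is a concatenation of at most $k$ paths. Working with such walks will spare us from checking self-avoidance.

**Lemma 6.** *For all vertices $a,b,c$ we have $Z(a,b)Z(b,c)\le\chi^2Z(a,c)$. Consequently:*

*(a) for fixed $k$, the $k$-walks have weight $n^{O(1)}Z$;*

*(b) for a set $S$ of $pq$-paths, the $\pi$-probability of having a subpath in $S$ is at most $\chi^4w(S)/Z(p,q)$.*

*Proof.* Follow an $ab$-path until it first meets a given $bc$-path, and continue along the latter. The resulting $ac$-path and the two discarded paths, both with an end at $b$, determine the original pair. This proves the inequality. Summing over the junctions gives (a). For (b), the probability is at most $Z(s,p)w(S)Z(q,t)/Z$, and $Z(s,p)Z(p,q)Z(q,t)\le\chi^4Z$. ∎

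A walk $z$ is *$K$-tight* if $j-i\le K(\mathrm{dist}(z_i,z_j)+\log n)$ for all $i<j$.

**Lemma 7.** *For every $A$ there is $K$ such that the $7$-walks that are not $K$-tight have weight at most $n^{-A}Z$.*

*Proof.* Replace a violating subwalk, of length $m>K\log n$, by a shortest path, whose length is less than $m/K$. This gives a $9$-walk. The original walk is determined by this $9$-walk, two times, and the removed subwalk. The possible removed subwalks of length $m$ have weight $O(m^6e^{-cm})$. By Lemma 6(a), the total is at most $n^{O(1)}Z\sum_{m>K\log n}m^6e^{-cm}\lambda^{-m/K}$. Take $K$ large. ∎

Two walks are *$m$-close* if they can be written as $P\gamma Q$ and $P\gamma'Q$ with $|\gamma|,|\gamma'|\le m$.

**Lemma 8.** *Fix $K$. Any two $K$-tight, $(K\log n)$-close paths $x,x'\in\Omega$ are joined by flips through paths that are $O(\log n)$-close to $x$. Moreover, summing over all such pairs,*
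$$\sum\pi(x)(f(x)-f(x'))^2\le n^{O(1)}\mathcal E(f).\tag{2}$$

### 5.2 Typical Pairs of Paths

A curve is *$(\theta,\epsilon,L)$-straight* if the vector from any of its points to any later one is within distance $L$ of the cone of half-angle $\epsilon$ around the direction $\theta$. A lattice path from $p$ to $q\ne p$ is *$(\epsilon,L)$-regular* if

* it is $(\theta,\epsilon,L)$-straight, where $\theta$ is the direction of $q-p$, and
* each of its subpaths has length at most $K_0\|v\|+L$, where $v$ is the displacement of the subpath.

The constant $K_0=K_0(\lambda)$ is fixed in Appendix A.3.

**Lemma 9.** *For all $A>0$ and $0<\epsilon\le\pi/4$ there is $K$ with the following property. If $L\ge K\log n$ and $0<\|q-p\|\le n$, then the $pq$-paths in $\mathbb Z^2$ that are not $(\epsilon,L)$-regular have weight at most $n^{-A}g(q-p)$.*

A closed disc is *free* if the convex hull of its lattice points lies in $D$.

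**Lemma 10.** *There is $A_0$ such that $Z(p,q)\ge n^{-A_0}g(q-p)$ for any two lattice points $p,q$ of a free disc.*

A lattice column is a *cut column* of a path if the path visits it and these visits are consecutive. Two pairs $(p,q)$, $(p',q')$ form an *$\ell$-window* if $p,p'$ lie in a column $a$, the points $q,q'$ lie in column $a+\ell$, and the slopes of $q-p$ and $q'-p'$ are in $[-2,2]$. The next lemma is a two-path form of the mass gap estimates of [6, 9].

**Lemma 11.** *There is $c_*>0$ such that the following holds for every $\ell$-window with $\ell$ large. The pairs formed by a $pq$-path and a $p'q'$-path in $\mathbb Z^2$ with no common cut column strictly between $a$ and $a+\ell$ have total product weight at most $e^{-c_*\ell}g(q-p)g(q'-p')$.*

**Parameters.** Let $K_1$ be given by Lemma 7 with $A=3$. Choose $\eta>0$ small in terms of $\lambda$, and put $\epsilon=\eta/1000$. Then choose integers $L,\ell,r$ of order $\log n$, making the constants $L/\log n$, $\ell/L$ and $r/\ell$ sufficiently large, in this order.

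**Definition 12.** *A pair $(x,y)\in\Omega^2$ is* typical *if the following hold.*

* **(T1)** *Both paths are $K_1$-tight.*
* **(T2)** *Every subpath of $x$ or $y$ whose two ends lie in a common free disc is $(\epsilon,L)$-regular.*
* **(T3)** *Suppose that one of the paths visits $p,u,u',q$ in this order, and that its part from $u$ to $u'$, translated by $v\in\mathbb Z^2$, lies in $G$. Then $Z(p,u+v)Z(u'+v,q)<n^9Z(p,u)Z(u',q)$.*
* **(T4)** *Suppose that, after a lattice symmetry, the ends $(p,q)$ of a subpath of $x$ and $(p',q')$ of a subpath of $y$ form an $\ell$-window, and that $Z(p,q)Z(p',q')\ge e^{-c_*\ell/2}g(q-p)g(q'-p')$. Then these subpaths have a common cut column strictly inside the window.*

**Lemma 13.** *Two independent samples from $\pi$ form a typical pair with probability $1-O(n^{-3})$.*

*Proof.* Lemma 7 handles (T1). For (T2), combine Lemmas 6(b), 9 and 10 and sum over the $n^2$ pairs of ends. By Lemmas 6(b) and 11, (T4) fails with probability $O(n^4e^{-c_*\ell/2})$.

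For (T3), fix $p,u,u',q,v$ for which the inequality fails. There are at most $n^5$ choices. Translation preserves weight, so the offending paths have weight at most
$$Z(s,p)\,Z(p,u)\,Z(u+v,u'+v)\,Z(u',q)\,Z(q,t).$$
Replacing the second and fourth factors by $n^{-9}Z(p,u+v)Z(u'+v,q)$ and using Lemma 6 bounds this by $n^{-9}\chi^8Z$. ∎

### 5.3 Crossing Corridors

**Definition 14.** *Two paths $\alpha,\beta$ in $G$ form a* corridor *if, after a lattice symmetry, there are columns $c_0<\dots<c_N$ and an integer $M\le r/30$ with the following properties.*

* **(C1)** *Both paths start left of $c_0$ and end right of $c_N$. Their common cut columns in $[c_0,c_N]$ are exactly the $c_j$.*
* **(C2)** *The parts of the paths before the first visits to $c_0$, and after the first visits to $c_N$, have length $O(r)$. In each path, at most $M$ steps separate the first visit to $c_{j-1}$ from the last visit to $c_j$.*
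* **(C3)** *On each vertical line over $[c_0,c_N]$, all of $\beta$ is at least $r/3$ above all of $\alpha$, and the gap between them lies in $D$.*

**Lemma 15.** *For every typical pair $(x,y)$ there is a coordinatewise non-decreasing sequence of index pairs $(i,j)$, from $(0,0)$ to $(|x|,|y|)$, with the following properties. Each segment $[x_i,y_j]$ lies in $D$ and has length at most $r$. For consecutive pairs $(i,j)$ and $(i',j')$, the subpaths $x[i,i']$ and $y[j,j']$ either have length $O(r)$ or form a corridor.*

**Lemma 16.** *To every typical pair $(x,y)$ one can assign a sequence of $n^{O(1)}$ $7$-walks from $x$ to $y$ in which consecutive walks are $O(\log n)$-close. Moreover, every $7$-walk $z$ satisfies*
$$\sum_{(x,y)\text{ typical}}\pi(x)\pi(y)\cdot\#\{\text{occurrences of }z\text{ in the sequence of }(x,y)\}\le n^{O(1)}\frac{w(z)}{Z}.\tag{3}$$

*Proof.* We give each walk $z$ of the sequence a *twin* $\bar z$, which is also a $7$-walk, so that

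* $|z|+|\bar z|\le|x|+|y|+O(r)$, and
* $(x,y)$ is determined by $z$, $\bar z$ and $O(\log n)$ bits of advice.

Then $w(x)w(y)\le n^{O(1)}w(z)w(\bar z)$. Summing over $\bar z$ with Lemma 6(a), over the advice, and over the position in the sequence gives (3).

For each index pair $(i,j)$ of Lemma 15, let $z$ follow $y$ up to $y_j$, cross to $x_i$ by (F2), and finish along $x$. The twin does the same with $x$ and $y$ exchanged, and the advice consists of the junction times. Consecutive walks are $O(r)$-close unless a corridor lies between them. It remains to cross a corridor $\alpha,\beta$.

*Pieces.* Let $A_j$ and $B_j$ be the first vertices of $\alpha$ and $\beta$ in column $c_j$. Let $\alpha_j$ be the subpath from $A_{j-1}$ to $A_j$, and define $\beta_j$ likewise. All vertices of these *pieces* except the last lie in the columns $c_{j-1},\dots,c_j-1$. So any connected concatenation of vertical translates of pieces with consecutive indices is a path.

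Let $d_j\ge r/3$ be the height of $B_j$ above $A_j$, and put $\Delta_j=d_j-d_{j-1}$. By (C2), $|\Delta_j|\le2M$ and $d_0,d_N=O(r)$. By (C2) and (C3), a vertical translate of $\alpha_j$ or $\beta_j$ lies in $G$ whenever it starts at least $3M$ above $A_{j-1}$ and at least $3M$ below $B_{j-1}$.

*The exchange rule.* For $0\le m\le N$ set $e^m_m=3M$, and for $j>m$ set
$$e^m_j=\begin{cases}e^m_{j-1}+\Delta_j&\text{if }e^m_{j-1}+\Delta_j\ge3M\quad(j\text{ is kept}),\\ e^m_{j-1}&\text{otherwise}\quad(j\text{ is exchanged}).\end{cases}$$
Put $u^m_j=d_j-e^m_j$. The path $\rho^m$ passes through the points $A_j+(0,u_j^m)$ for $m\le j\le N$. Its $j$th piece is a translate of $\alpha_j$ if $j$ is kept, and of $\beta_j$ otherwise. The path $\bar\rho^m$ passes through the points $A_j+(0,e^m_j)$ and always uses the other piece.

We claim that
$$\min_{m\le i\le j}d_i-5M\le u_j^m\le\min_{m\le i\le j}d_i-3M.\tag{4}$$
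The value $u^m_j$ changes only at an exchange, and then it decreases. Since $e^m_i\ge3M$ for all $i$, the upper bound follows. At $j=m$ and at each exchange we have $e^m_j\le5M$, which gives the lower bound.

Hence $u^m_j\ge5M$ and $e^m_j\ge3M$, so $\rho^m$ and $\bar\rho^m$ lie in $G$. Also, (4) gives $|u^m_j-u^{m-1}_j|\le4M$ for $m\ge1$, as well as $u^0_j\le d_0$ and $u^m_N\le d_N$.

*The walks.* Let $\rho^{-1}$ and $\bar\rho^{-1}$ consist of the untranslated pieces of $\alpha$ and $\beta$, respectively. For $0\le m\le k\le N$, the walk $z^{m,k}$ consists of

1. the path $y$ up to $B_m$,
2. the pieces $m+1,\dots,k$ of $\rho^m$,
3. the pieces $k+1,\dots,N$ of $\rho^{m-1}$,
4. the path $x$ from $A_N$ on.

Where the ends of consecutive non-empty parts do not match, we join them by vertical segments. These lie in $G$ by (C3) and have length $O(r)$ by the bounds above. So $z^{m,k}$ is a $7$-walk. Its twin consists in the same way of $x$ up to $A_m$, the corresponding pieces of $\bar\rho^m$ and $\bar\rho^{m-1}$, and $y$ from $B_N$ on. Together the two walks use every step of $x$ and $y$ once, plus $O(r)$ further steps.

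List the walks $z^{m,k}$ in lexicographic order of $(m,k)$. Consecutive ones are $O(r)$-close. By (C2), the first and the last are $O(r)$-close to the walks at the two ends of the corridor.

*Decoding.* The advice consists of the lattice symmetry, the junction times in $z$ and $\bar z$, and the numbers $m$, $e^m_k$ and $e^{m-1}_N$. Consider part 2 of $z$ and of $\bar z$. Being a common cut column is unaffected by vertical translations and exchanges of pieces. So by (C1) we can split both parts into their pieces.

Let $\Delta'_j$ be the rise of the $j$th piece of $\bar z$ minus the rise of the $j$th piece of $z$.

* If $j$ was kept, then $\Delta'_j=\Delta_j$, so $e^m_j-\Delta'_j=e^m_{j-1}\ge3M$.
* If $j$ was exchanged, then $\Delta_j'=-\Delta_j$, so $e^m_j-\Delta'_j=e^m_{j-1}+\Delta_j<3M$.

Thus $e^m_j$ reveals which case occurred, and hence $e^m_{j-1}$. Working backwards from $j=k$, we assign every piece to $x$ or to $y$. Part 3 is decoded in the same way, or trivially if $m=0$. This recovers $x$ and $y$. ∎

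### 5.4 Mixing Time of $\mathcal M_{paths}$

**Lemma 17.** *For independent $X,Y\sim\pi$ and every $f:\Omega\to\mathbb R$,*
$$\big(\mathbb E|f(X)-f(Y)|\big)^2\le n^{O(1)}\mathcal E(f)+n^{-2}\operatorname{Var}_\pi f.$$

*Proof.* Call a typical pair *good* if all walks of its sequence are $K$-tight. By (3) and Lemmas 7 and 13, for a large constant $K$ the pair $(X,Y)$ is good with probability $1-O(n^{-3})$.

Turn a $7$-walk $z$ into a path $\hat z$ by erasing loops. Starting at time $0$, jump to the last visit of the current vertex, take one step, and repeat. Each non-trivial jump passes over a junction, so there are at most six of them. Each erases a concatenation of at most seven paths. Therefore
$$\sum_{z:\,\hat z=x}w(z)\le n^{O(1)}w(x)\qquad\text{for all }x\in\Omega.\tag{5}$$

If $z$ is $K$-tight, then so is $\hat z$, and each jump skips at most $K\log n$ steps. Let $P\gamma Q$ and $P\gamma'Q$ be $K$-tight $7$-walks. Their erasures agree until the last $K\log n$ steps of $P$. Unless $Q$ has at most $12K\log n$ steps, one of its first $12K\log n+1$ steps is taken by both erasures, and they agree from then on. So consecutive walks of a good pair give $K$-tight, $O(\log n)$-close paths.

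Apply Cauchy–Schwarz along each erased sequence, and then (3), (5) and (2). This gives
$$\mathbb E\big[(f(X)-f(Y))^2\,\mathbf 1_{\text{good}}\big]\le n^{O(1)}\mathcal E(f).$$
Again by Cauchy–Schwarz, $\big(\mathbb E[\,|f(X)-f(Y)|\,\mathbf 1_{\text{not good}}]\big)^2\le O(n^{-3})\operatorname{Var}_\pi f$. The lemma follows. ∎

**Theorem 18.** *For every $0<\lambda<1/\mu$ there is $C$ with the following property. Let $G$ be a connected hole-free subgraph of $\mathbb Z^2$ with $n$ vertices, and let $s\neq t$ be vertices of which at least one lies on the outer face. Then $\mathcal M_{paths}$ has $t_{mix}(\delta)\le n^C\log(1/\delta)$ for all $\delta\le1/4$.*

*Proof.* By reversing paths, assume that $s$ is on the outer face. Small graphs are covered by increasing $C$.

We first show that every possible first step has probability $\Omega(1)$. If two neighbors $a,b$ of $s$ are both possible, then a cycle passes through $a,s,b$. The cells at $s$ inside this cycle give an $ab$-path of length at most $6$ that avoids $s$. The first inequality of Lemma 6, applied in $G-s$, shows that the probabilities $p_a,p_b$ differ by a factor of at most $\chi^2\lambda^{-6}$.

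Hence, summing over the possible first steps,
$$\operatorname{Var}\big(\mathbb E[f(X)\mid X_1]\big)=\frac12\sum_{a,b}\frac{\big(\mathbb E[(f(X)-f(Y))\mathbf 1_{X_1=a,\,Y_1=b}]\big)^2}{p_ap_b}\le n^{O(1)}\mathcal E(f)+O(n^{-2})\operatorname{Var}_\pi f,\tag{6}$$
where we used Lemma 17.

Now condition on an initial segment $\omega$ of $X$ that ends at $s'\ne t$. The rest of $X$ has distribution (1) on the $s't$-paths of $G_\omega$, the component of $s'$ after deleting the other vertices of $\omega$. The deleted vertices form a connected set containing $s$, so they lie outside every cycle of $G_\omega$. Thus $G_\omega$ is hole-free and has $s'$ on its outer face. Its flips are flips in $G$.

So (6) holds conditionally on $\omega$, with the same $n$. Average it over the segments $\omega$ with $k$ steps. The conditional forms $\mathcal E$ average to at most $\mathcal E(f)$, and the conditional variances to at most $\operatorname{Var}_\pi f$. Summing the averaged left sides over $k<n$ gives exactly $\operatorname{Var}_\pi f$, by orthogonality of martingale increments. Therefore
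$$\operatorname{Var}_\pi f\le n^{O(1)}\mathcal E(f)+O(n^{-1})\operatorname{Var}_\pi f .$$
For large $n$ the last term is absorbed by the left side, so the spectral gap is at least $n^{-O(1)}$. Since $\min\pi\ge\lambda^n/\chi$, the theorem follows. ∎

## 6 Conclusion

On hole-free grids with a terminal on the outer face, the worst-case mixing time of $\mathcal M_{paths}$ changes from polynomial to exponential at $\lambda=1/\mu$. Several questions remain. We do not treat the critical value, and we have no explicit exponent below it. When both terminals are interior, an initial segment of the path creates a hole, and the proof of Theorem 18 no longer applies. Finally, Theorem 5 uses adjacent terminals. It leaves open whether the chain mixes rapidly for $\lambda=1$ between opposite corners of a square.

## A Postponed Proofs

### A.1 Lemma 4

We use induction on the area of $R$. A single cell needs one flip. Otherwise, $R$ has at least four convex corners, so by symmetry we may assume that one of them, $v$, is an inner vertex of $\alpha$. Let $c\subset R$ be the cell at $v$, and let $v'$ be its vertex opposite to $v$.

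1. *Suppose $v'\in\alpha$.* Since $R\ne c$, one of the two edges of $c$ at $v'$ is a chord of $R$. It joins two vertices of $\alpha$ and splits $R$ into two smaller regions. By induction in one region, we can replace the subpath of $\alpha$ between these vertices by the chord, which shortens $\alpha$. Induction in the other region finishes.
2. *Suppose $v'\notin\alpha$.* Flip $\alpha$ across $c$, which preserves its length. The new path and $\beta$ enclose one smaller region or, if $v'\in\beta$, at most two regions meeting only at $v'$. Apply induction to each, starting with the one that adds less (signed) length. The length after the first is then at most $\max\{|\alpha|,|\beta|\}$. ∎

### A.2 Lemma 8

Write $x=P\gamma Q$ and $x'=P\gamma'Q$, where $\gamma,\gamma'$ go from $p$ to $q$. Let $F\subset G$ consist of $\gamma\cup\gamma'$ and everything inside its cycles. This graph is hole-free. The set $P\setminus\{p\}$ is empty, or is connected, avoids $\gamma\cup\gamma'$ and contains $s$. So $P$ meets $F$ only at $p$, and $p$ is on the outer face of $F$.

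Similarly, $Q$ meets $F$ only at $q$, unless it lies entirely in $F$. In that case $\mathrm{dist}(q,t)=O(\log n)$: walk straight from $t$ to $\gamma\cup\gamma'$, and follow it to $q$. By tightness $|Q|=O(\log n)$, and we absorb $Q$ into $\gamma$ and $\gamma'$. So it suffices to join $\gamma$ to $\gamma'$ within $F$ by paths of length at most $|\gamma|+|\gamma'|$.

Walk straight from $q$ along edges of $F$, in one of the three directions not used by $\gamma$. Suppose we meet $\gamma$, first at $u$. The segment traversed and the part of $\gamma$ from $u$ to $q$ form a cycle. The rest of $\gamma$ lies outside this cycle, because $p$ is on the outer face. By Lemma 4 we can replace that part by the segment, which strictly shortens $\gamma$. Repeat until all three directions are unobstructed, and treat $\gamma'$ likewise.

Now some direction is unobstructed for both paths. So neither $p$ nor $q$ is strictly inside a cycle of $\gamma\cup\gamma'$. Apply Lemma 4 to the lenses of $\gamma,\gamma'$ in order. At each stage the rest of the current path avoids the boundary of the lens, and its two parts contain $p$ and $q$, so they lie outside the lens. All lengths are at most $|\gamma|+|\gamma'|$.

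For (2), note that a path is $m$-close to at most $n^24^{m+1}$ paths, whose weights differ from its own by a factor of at most $\lambda^{-m}$. Here $m=O(\log n)$. So the flip sequences, taken without repetitions, have polynomial length, and each flip is used by polynomially many pairs. Cauchy–Schwarz gives (2). ∎

### A.3 Lemma 9

Choose a linear function $h\le\tau$ with $h(q-p)=\tau(q-p)$. The *tilted weight* of a path with displacement $v$ is its weight times $e^{h(v)}$. It is multiplicative under concatenation. By Theorem 1, the $pq$-paths have tilted weight $\Omega(\|q-p\|^{-1/2})$.

The tilted weight of the paths from a given point with displacement $v$ satisfies three bounds.

* **(a)** It is $O(1)$, by Theorem 1.
* **(b)** It is $O(e^{-c(\epsilon)\|v\|})$ if $v$ makes an angle of at least $\epsilon$ with $q-p$. Indeed, strict convexity and compactness give $\tau(v)-h(v)\ge c(\epsilon)\|v\|$, uniformly in $q-p$.
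* **(c)** The paths of length at least $m\ge K_0\|v\|$ contribute $O(e^{-cm})$. This holds for $K_0$ large, since their weight is exponentially small in $m$ and $h(v)=O(m/K_0)$.

By (c), the $pq$-paths longer than $K_0n$ contribute $O(e^{-cn})$. Any other irregular path has a subpath witnessing this, whose ends can be chosen in $O(n^4)$ ways. Use (b) or (c) for this subpath, and (a) for the two remaining parts. The total is $O(n^4e^{-c'(\epsilon)L})$, which suffices for large $K$. ∎

### A.4 Lemma 10

Let $L'=O(\log n)$ be given by Lemma 9 with $\epsilon=\pi/4$ and $A=1$. If $\|p-q\|\le20L'$, the staircase of (F2) suffices. Otherwise choose lattice points $p',q'$ within distance $4L'$ of $p,q$, in the concentric disc whose radius is smaller by $3L'$. This smaller disc contains one of the two half-discs with diameter $[p',q']$. Call its side of the line $p'q'$ positive.

The $(\pi/4,L')$-regular lattice paths from $p'$ to $q'$ have weight at least $g(q'-p')/2$. Following Vervaat [22], cut such a path at a vertex of minimal signed distance from the line, and concatenate the two parts in the opposite order. The new walk goes from $p'$ to $q'$, never enters the negative side, and is straight with parameters $\pi/4$ and $2L'$. So it stays within $3L'$ of the right isosceles triangle inscribed in the half-disc. It therefore lies in the free disc, and hence in $G$.

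The two parts determine the original path, so
$$g(q'-p')/2\le\sum_zZ(p',z)Z(z,q')\le n\chi^2Z(p',q').$$
By (F2) and Lemma 6, $Z(p,q)\ge n^{-O(1)}Z(p',q')$. By Theorem 1, $g(q'-p')\ge n^{-O(1)}g(q-p)$. ∎

### A.5 Lemma 11

We consider only columns strictly inside the window. Call a column *slow* for a path if its first and last visits are more than $T$ steps apart, where $T$ is a large constant.

*Few columns are slow.* Use the tilted weights of Appendix A.3. By (c), we may discard the paths longer than $3K_0\ell$. By (a), the $m$-step paths from a point have tilted weight $O((m+1)^2)$. By (b) and (c), those with vertical displacement have tilted weight $O(e^{-cm})$.

Suppose that at least $\ell/4$ columns are slow. The time intervals between their first and last visits begin at distinct integers, so their union has length at least $\ell/4$. By the Vitali covering lemma, some $k$ disjoint ones have total length at least $\ell/12$, where $k\le3K_0\ell/T$. They split the path into $k$ parts with vertical displacement and $k+1$ other parts.

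The number of choices for $k$ and for the lengths of the parts is $\exp O(\ell\log T/T+\log\ell)$. By the AM–GM inequality, the same bound holds for the product of the constant and polynomial factors above. So these paths have tilted weight at most
$$\exp\big(-c\ell/12+O(\ell\log T/T+\log\ell)\big).$$
For $T$ large, they form an exponentially small fraction of $g(q-p)$. The same holds for the $p'q'$-paths.

*Creating cut columns.* We finish with a pattern argument in the style of Kesten (see [15]). Let $\mathcal N$ be the set of pairs with no common cut column in which each path has fewer than $\ell/4$ slow columns. For each such pair, fix $m=\lfloor\ell/(8T)\rfloor$ columns that are slow for neither path and are more than $2T$ apart.

Choose any $k$ of these columns. For each chosen column and in both paths, replace the subpath between the first and last visit by a vertical segment. Each replaced subpath stays within $T/2$ of its column, so the replacements do not interfere. The results are paths, and their weights have not decreased.

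The chosen columns are now common cut columns, and every common cut column is within $T$ of a chosen one. So a given result arises in at most $2^{(2T+1)k}4^{2(T+1)k}=\Gamma^k$ ways, where $\Gamma$ is a constant. Hence
$$w(\mathcal N)\binom mk\le\Gamma^kg(q-p)g(q'-p').$$
For $k=\lfloor m/(2\Gamma)\rfloor$ we have $\binom mk\ge(2\Gamma)^k$, and the lemma follows. ∎

### A.6 Lemma 15

In this proof, constants hidden in $O(\cdot)$ do not depend on $\eta,L,\ell,r$. It suffices to subdivide one lens $R\subset D$ of $x$ and $y$. After a reflection, $R$ lies to the left of its $x$-side.

**Step 1: Rungs.** Take a Delaunay triangulation of the lattice points on $\partial R$. Each edge of $\partial R$ is the diameter of a closed disc containing no other lattice point, so it belongs to the triangulation. Thus $R$ is a union of triangles, whose dual graph is a tree.

Follow this tree from the first edge of the $y$-side to the last edge of the $x$-side. We meet a sequence of edges $(a,b)$, called *rungs*, with $a$ on the $x$-side and $b$ on the $y$-side. Each triangle advances one end of the rung, and the first and last rungs have length $1$. Our index pairs are the two ends of the lens and the *short* rungs, those of length at most $r$.

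If two consecutive short rungs share a triangle, the subpaths between them have length $O(r)$ by (F2) and (T1). So consider consecutive short rungs with at least one long rung between them. Let $\alpha\subset x$ and $\beta\subset y$ be the subpaths between them. Every triangle between them has a long side, so its circumdisc $U$ has radius $\rho>r/2$.

We check that $U$ is free, by an argument familiar from mesh generation [21]. No lattice point of $\partial R$ is in the interior of $U$. So an edge of $\partial R$ that enters $U$ cuts off a cap, which lies in the disc having that edge as diameter. Removing these caps leaves a convex set containing all lattice points of $U$. Its interior avoids $\partial R$ and meets the triangle, so it lies in the interior of $R$. Hence $U$ is free, and **all points at depth more than $1$ in $U$ are interior to $R$**.

**Step 2: Angles.** A *flag* is a rung $(a,b)$ together with one of these triangles that contains it. The flags are naturally ordered. For each flag, let $\nu$ be the direction of the forward normal of the rung. Define $\omega\in(-\pi/2,\pi/2)$ so that the center of $U$ is at signed distance $\rho\sin\omega$ ahead of the rung. Then $\|b-a\|=2\rho\cos\omega$, and the forward tangents of $U$ at $a$ and $b$ have directions
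$$\theta=\nu-\omega,\qquad\theta'=\nu+\omega.$$

We track these angles as real numbers. There are three kinds of transition between consecutive flags.

* Passing to the next triangle across a rung does not move the center backwards, by the Delaunay property. So $\theta$ does not increase and $\theta'$ does not decrease.
* In a triangle that advances $a$ to $a'$ and has angle $\psi$ at $b$, the angle $\theta$ increases by $2\psi$ and $\theta'$ is unchanged. The direction of $a'-a$ is the mean of the two values of $\theta$, and $\|a'-a\|=2\rho\sin\psi$.
* Symmetrically, in a triangle that advances $b$ and has angle $\psi$ at $a$, the angle $\theta'$ decreases by $2\psi$ and $\theta$ is unchanged.

The segments $[a,a']$ form a polygonal line, the *skeleton* of $\alpha$. By (T2), the subpath of $\alpha$ from $a$ to $a'$ is $(\epsilon,L)$-regular. This gives:

> **(S)** If $\theta$ stays within $\kappa\le\pi/4$ of $\theta_0$ along a stretch of flags, then the corresponding part of $\alpha$ is $(\theta_0,\kappa+\epsilon,2L)$-straight.

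Indeed, a displacement along that part is a sum of skeleton edges and of at most two displacements within regular subpaths.

**Step 3: The jumps are small.** Let $k=\|a'-a\|$. We claim that
$$2\psi\le\min\{8\epsilon,\ 4k/r\}.\tag{7}$$
If $k\le\epsilon r$, then $[a,a']$ is not the longest side of its triangle. So $\psi<\pi/2$ and $\sin\psi\le\epsilon$.

Suppose $k>\epsilon r$. The cap of $U$ beyond $[a,a']$ has height $\frac k2\tan\frac\psi2$. By Step 1, its points at depth more than $1$ in $U$ lie in the region enclosed by $[a,a']$ and the subpath from $a$ to $a'$. By regularity, this subpath stays within $0.6\epsilon k+2L$ of the line $aa'$. Hence $\frac k2\tan\frac\psi2\le0.6\epsilon k+2L+2\le\epsilon k$.

In both cases $\psi\le4\epsilon$. Then also $2\psi\le4\sin\psi\le4k/r$, which proves (7).

**Step 4: The angle $\theta$ never rises by $\eta$.** Suppose that $\theta$ at some flag exceeds its value at an earlier flag by at least $\eta$. Take two such flags as close together as possible. Let $p,q$ be their vertices on $\alpha$, and let $U,U'$ be their discs. In this step only, use rotated coordinates in which $p=0$ and $\theta=0$ at the earlier flag.

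By minimality and (7), $\theta\in[0,\eta+8\epsilon]$ throughout the stretch. By (S), the subpath $\gamma$ from $p$ to $q$ is $(0,2\eta,2L)$-straight. Put $\xi=\eta r/100$. By (7), the skeleton from $p$ to $q$ has length at least $25\xi$.

Let $u$ be the first vertex of $\gamma$ with abscissa at least $\xi$. Let $u'$ be the last vertex whose abscissa is at least $\xi$ smaller than that of $q$. Then $u$ precedes $u'$. The skeleton edges completed before $u$ have total length at most $1.1\xi$, so by (7) they raise $\theta$ by at most $\eta/20$. The same holds for the edges begun after $u'$. With (7) and regularity for the two incomplete edges, we get
$$u-p=\xi(1,\sigma)+O(1),\qquad q-u'=\xi(1,\sigma')+O(1),\qquad|\sigma|,\,|\sigma'-\eta|\le\eta/10 .$$
Let $v$ be a lattice vector within distance $1$ of $(0,\eta\xi/2)$. We show that $p,u,u',q,v$ violate (T3).

*The translate lies in $G$.* Let $v'$ be a lattice vector within distance $1$ of $(0,r/4)$. For each skeleton edge $[a,a']$ of the stretch, the tangents of its disc at $a$ and $a'$ are within $2\eta$ of horizontal. So the translates of this edge by $v'$ and by $2v'$ lie at depth more than $1$ in the disc. The two translated skeletons are therefore interior to $R$, and $\gamma$ meets neither.

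The part of $\gamma$ from $u$ to $u'$ stays at horizontal distance at least $\xi/2$ from $p$ and $q$, and it starts below the first translated skeleton. So it remains below it, and its translate by $v$ is below the second. That translate is also above $\gamma$, because two points of $\gamma$ with nearly the same abscissa are $O(L)$ apart, and $\eta\xi\gg L$. The segments $[p,p+2v']$ and $[q,q+2v']$ join lattice points of free discs, so they lie in $D$. By (F1), the translate lies in $D$, and hence in $G$.

*The translation gains weight.* The point $u+v$ is within $2\xi$ of $p$ and at least $\eta\xi/3$ above the tangent of $U$ at $p$. Since $r\cdot\eta\xi/3>(2\xi)^2$, it lies in $U$. In the same way $u'+v\in U'$. Let $\varphi(\sigma)=\tau((1,\sigma))$. By Lemma 10 and Theorem 1,
$$\frac{Z(p,u+v)Z(u'+v,q)}{Z(p,u)Z(u',q)}\ge n^{-O(1)}\exp\Big(\xi\big[\varphi(\sigma)+\varphi(\sigma')-\varphi(\sigma+\tfrac\eta2)-\varphi(\sigma'-\tfrac\eta2)\big]\Big).$$
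The function $\varphi$ is strictly convex, and the last two arguments lie strictly between $\sigma$ and $\sigma'$. By compactness, the bracket is at least some $c(\eta)>0$, uniformly in $\sigma,\sigma'$ and the rotation. For $r/\log n$ large the ratio exceeds $n^9$, contradicting (T3).

Symmetrically, $\theta'$ never falls by $\eta$.

**Step 5: Both sides are straight.** In the first triangle the rung gets longer, so $\cos(\omega-\psi)>\cos\omega$ at the first flag. Hence $\omega>0$ there, that is, $\theta_{\rm first}<\theta'_{\rm first}$. Likewise $\theta'_{\rm last}<\theta_{\rm last}$. By Step 4, at every flag,
$$\theta_{\rm first}+\eta>\theta>\theta_{\rm last}-\eta>\theta'_{\rm last}-\eta>\theta'_{\rm first}-2\eta>\theta_{\rm first}-2\eta,$$
$$\theta_{\rm first}-\eta<\theta'<\theta'_{\rm last}+\eta<\theta_{\rm last}+\eta<\theta_{\rm first}+2\eta .$$
By (S) and its analogue for $\beta$, both $\alpha$ and $\beta$ are $(\theta_*,3\eta,2L)$-straight, where $\theta_*=\theta_{\rm first}$. Rotate the lattice by a multiple of $\pi/2$ so that $|\theta_*|\le\pi/4$.

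We also need a bound on lengths:
$$\text{a subpath of }\alpha\text{ or }\beta\text{ with displacement }v\text{ has length }O(\|v\|+L).\tag{8}$$
If the subpath contains no skeleton vertex, this follows from regularity. Otherwise split it at its first and last skeleton vertices. Regularity bounds the lengths of the outer parts in terms of their displacements. By (F2) and (T1), the middle part has length $O(\log n)$ plus a constant times the length of its skeleton. The three displacements are within $L$ of one narrow cone, so their norms and the length of that skeleton are $O(\|v\|+L)$. This proves (8).

**Step 6: The gap.** Let $J$ be the interval of abscissae between the ends of $\alpha$ and at least $2r$ from both. If $J$ is empty or shorter than $r$, then $\alpha$ and $\beta$ have length $O(r)$ by (8), and we are done. Assume otherwise.

The tangent directions $\theta$ are within $\pi/4+2\eta$ of horizontal. So for $r/10\le H\le r/2$, each skeleton edge of $\alpha$ raised by $H$ lies at depth more than $1$ in its disc. These raised skeletons fill a band of height $0.4r$ in the interior of $R$, which neither $\alpha$ nor $\beta$ meets.

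The first rung has length at least $r\cos2\eta$, and its direction is within $2\eta$ of $\theta_*+\pi/2$. Consider the line of direction $\theta_*$ through the start of $\alpha$. At the left end of $J$, both $\alpha$ and its skeleton are within $O(\eta r)$ of this line, while $\beta$ is at least $0.8r$ above it. So $\alpha$ arrives below the band and $\beta$ above it.

Between their first and last points over $J$, the paths never leave $J$ by more than $2L$, so they cannot go around the ends of the band. Hence on every vertical line over $J$, the path $\beta$ is at least $r/3$ above $\alpha$. The two short rungs avoid these lines. By (F1), the gap between $\alpha$ and $\beta$ lies in $D$. This gives (C3) over $J$.

**Step 7: Cut columns.** Take an integer $a$ with $[a-\ell,a+2\ell]\subset J$. Let $p$ be the first vertex of $\alpha$ in column $a$, and let $q$ be its last vertex in column $a+\ell$. Define $p',q'$ in the same way for $\beta$. By straightness, these points form an $\ell$-window. Since $L\le\eta\ell$, over $[a-\ell,a+2\ell]$ the path $\alpha$ stays within $O(\eta\ell)$ of the line $pq$.

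So there is an integer $H=O(\eta\ell)$ such that every $(\epsilon,L)$-regular lattice path from $p+(0,H)$ to $q+(0,H)$ lies in the gap. By Lemma 9, these paths have weight at least $g(q-p)/2$. Moreover, $\mathrm{dist}(p,p+(0,H))=O(\eta\ell)$: follow $\alpha$ to its highest vertex in column $a$, using (8), and then go up. The same holds for $q$. By Lemma 6,
$$Z(p,q)\ge e^{-O(\eta\ell)}g(q-p).$$
Shifting downwards gives the same bound for $p',q'$.

For $\eta$ small in terms of $c_*$, condition (T4) now gives a common cut column of the two subpaths strictly inside the window. These subpaths contain all visits of $\alpha$ and $\beta$ to that column, so it is a common cut column of $\alpha$ and $\beta$.

Let $c_0<\dots<c_N$ be all the common cut columns in $J$. Then (C1) holds. Consecutive ones are $O(\ell)$ apart, and $c_0,c_N$ are within $O(\ell)$ of the ends of $J$. By (8), condition (C2) holds with $M=O(\ell)$, and $M\le r/30$ because $r/\ell$ is large. So $\alpha$ and $\beta$ form a corridor. ∎
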